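\documentclass[]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Imn}{Im}
\DeclareMathOperator{\Rem}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[]{Fourier Phase Retrieval with a Non-Euclidean Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase Retrieval, Stability, Normed Planes, Entire Functions}
\subjclass[2020]{42A38, 30D15, 52A21, 45Q05}

\begin{abstract}
A function $f$ on $[-1,1]$ is usually not determined by $|\widehat f|$. We show that this failure is specific to Euclidean geometry. Let $h$ be any norm on $\C\cong\R^2$ whose unit circle is not an ellipse. If $f\in C^1[-1,1]$ and $|f(1)|\neq|f(-1)|$, then every $g\in L^2(-1,1)$ satisfies
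$$ \min_T\|\widehat g-T\widehat f\|_{L^2(\R)}\leq C_{f,h}\,\|h(\widehat f)-h(\widehat g)\|_{L^2(\R)},$$
where $T$ runs over the finitely many linear isometries of $h$. No regularity of $h$ and no closeness of $g$ to $f$ is assumed. If the unit circle is an ellipse, each such $f$ shares its data with infinitely many inequivalent functions. For smooth norms the estimate fails whenever $|f(1)|=|f(-1)|\neq0$.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction}
Fourier phase retrieval asks for a function $f$ given the modulus of $\widehat f(\xi)=\int f(x)e^{-ix\xi}dx$; see \cite{gkr} for a survey. On the line, knowing the support of $f$ does not make the answer unique. If $f\in L^2(-1,1)$ and $z_0$ is a non-real zero of the entire function $\widehat f$, then
$$\widehat g(\xi)=\frac{\xi-\overline{z_0}}{\xi-z_0}\,\widehat f(\xi)$$
defines another $g\in L^2(-1,1)$ with the same data. Akutowicz \cite{akut,akut2}, Hofstetter \cite{hof} and Walther \cite{walther} described all solutions in terms of such flips of zeros; their effect on stability is studied in \cite{jkp}.

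Stability estimates therefore use further information. Steinerberger \cite{stein} bounds $\|f-g\|_{L^2}$ by a sum of three terms: the misfit $\||\widehat f|-|\widehat g|\|_{L^2}$, a function of the a priori distance $\|f-g\|_{L^p}$, and the component of $\widehat g-\widehat f$ in the critical direction $i\widehat f$, which the modulus does not see to first order. Railo \cite{railo} proved related estimates that keep an a priori distance but have no third term. Other stability results use an interference measurement \cite[Theorem 4.13]{gkr}, special subspaces \cite{cpt} or the short-time Fourier transform \cite{bert,gr}. For frames in infinite dimensions a Lipschitz estimate is never uniform \cite{ag,ccd}, and it fails at a dense set of signals \cite{aafg}.

In \cite[\S 2.3]{stein} it is observed that the method of that paper hardly depends on the absolute value, and that one could also measure $h(\widehat f)$ with
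$$h(z)=\left((\Rem z)^4+(\Imn z)^4\right)^{1/4}.$$
This suggests a question that does not seem to have been considered: \emph{what becomes of zero flipping when the modulus is replaced by another norm?} One might expect little to change. The data are still one real number per frequency, and there is still a critical direction at every frequency. Moreover, for holomorphic functions $F$ in a disk, prescribing $h(F)$ on the boundary is a nonlinear Riemann--Hilbert problem. For smooth $h$ and smooth positive data it has solutions with any given finite set of zeros, exactly as for the modulus \cite{forst,shn}.

We show that for functions on $[-1,1]$ the answer is very different. Under a simple condition at the endpoints, every non-Euclidean norm removes all nontrivial ambiguities, and the misfit alone controls the error.

\section{The Result}
\subsection{The simplest case.}
Throughout, $h$ is a norm on the real vector space $\C\cong\R^2$. It is \emph{Euclidean} if $h^2$ is a quadratic form. Let $\Gamma$ be the group of real-linear maps $Tz=az+b\overline z$ that preserve $h$. These give the trivial ambiguities: the function
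$$f_T(x)=af(x)+b\overline{f(-x)}\qquad\mbox{satisfies}\qquad\widehat{f_T}=T\widehat f.$$
The group $\Gamma$ is conjugate to a closed subgroup of $O(2)$, so it is finite unless $h$ is Euclidean. For the $\ell^q$ norms with $q\neq2$, the $f_T$ are the eight functions $i^kf(x)$ and $i^k\overline{f(-x)}$.

\begin{corollary}
Let $h$ be non-Euclidean and let $f\in C^1[-1,1]$ satisfy $|f(1)|\neq|f(-1)|$. There is a constant $C$ such that, for all $g\in L^2(-1,1)$,
\begin{equation}\label{main}
\min_{T\in\Gamma}\|g-f_T\|_{L^2}\leq C\,\|h(\widehat f)-h(\widehat g)\|_{L^2}.
\end{equation}
One constant works for a whole $C^1$-neighborhood of $f$.
\end{corollary}

The reverse inequality follows from the triangle inequality, so the two sides of \eqref{main} are comparable. As an example, take $f(x)=e^x$ on $[-1,1]$. Its Fourier transform vanishes at $k\pi-i$ for all integers $k\neq0$, and each of these zeros can be flipped without changing $|\widehat f|$. Yet $|\Rem\widehat f|+|\Imn\widehat f|$ determines $f$ stably up to eight symmetries, and so does the $\ell^q$ norm of $\widehat f$ for $q=2.001$. Each hypothesis of Corollary 1 is needed.

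\begin{proposition} Let $f\in C^1[-1,1]$ in (1), (2) and (3).
\begin{enumerate}
\item If $h$ is Euclidean and $|f(1)|\neq|f(-1)|$, then $h(\widehat g)=h(\widehat f)$ has infinitely many solutions $g\in L^2(-1,1)$ that are inequivalent under $\Gamma$.
\item If $h$ is non-Euclidean and differentiable away from $0$, and $|f(1)|=|f(-1)|\neq0$, then \eqref{main} fails for every $C$.
\item If $h$ is the $\ell^4$ norm and $f\neq0$, then \eqref{main} fails for every $C$ when $g$ ranges over $L^2(-3,3)$.
\item If $h$ is the $\ell^4$ norm, there is a step function $f$ on $[-1,1]$, with values of different modulus on its first and last step, that is not determined by $h(\widehat f)$ up to $\Gamma$.
\end{enumerate}
\end{proposition}

Corollary 1 and part (1) characterize the Euclidean norms as the only ones for which these functions cannot be recovered. The example in (4) comes from Euler's identity $59^4+158^4=133^4+134^4$. Such examples are rare in the sense of Baire.

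\begin{corollary}
Let $h$ be non-Euclidean. The functions $f\in L^2(-1,1)$ that are determined within $L^2(-1,1)$ by $h(\widehat f)$, up to $\Gamma$, form a dense $G_\delta$ set.
\end{corollary}

\subsection{The General Result.}
Smoothness enters only through the behavior of $\widehat f$ at infinity. For $f\in C^1[-1,1]$, integration by parts gives
\begin{equation}\label{parts}
\widehat f(\xi)=\frac i\xi\left(f(1)e^{-i\xi}-f(-1)e^{i\xi}-\int_{-1}^1f'(x)e^{-ix\xi}dx\right).
\end{equation}
The condition $|f(1)|\neq|f(-1)|$ says that $\xi\widehat f(\xi)$ approaches an ellipse rather than a segment.

\begin{thm}
Let $h$ be non-Euclidean, let $s>1/2$, and suppose that $f_0\in L^2(-1,1)$ satisfies
$$|\xi|^s\widehat{f_0}(\xi)=\alpha_\pm e^{i\xi}+\beta_\pm e^{-i\xi}+o(1)\quad\mbox{as }\xi\to\pm\infty,\qquad|\alpha_\pm|\neq|\beta_\pm|.$$
Then there are $\varepsilon,C>0$ such that
$$\min_{T\in\Gamma}\|g-f_T\|_{L^2(-1,1)}\leq C\,\|h(\widehat f)-h(\widehat g)\|_{L^2(\R)}$$
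for all $f,g\in L^2(-1,1)$ with $|\widehat f(\xi)-\widehat{f_0}(\xi)|\leq\varepsilon(1+|\xi|)^{-s}$ on $\R$.
\end{thm}

Corollary 1 is the case $s=1$, by \eqref{parts} and the Riemann--Lebesgue lemma. The case $s=k+1$ covers every $f_0\in C^{k+1}[-1,1]$ whose derivatives of order less than $k$ vanish at $\pm1$ and for which $|f_0^{(k)}(1)|\neq|f_0^{(k)}(-1)|$. The constant comes from a compactness argument and is not explicit. Its local uniformity yields a version in every dimension.

\begin{corollary}
Let $h$ be non-Euclidean and let $f\in C^\infty([-1,1]^n)$ satisfy $|\widehat f(\xi)|\geq c\prod_j(1+|\xi_j|)^{-1}$ on $\R^n$ for some $c>0$. Then there is a constant $C$ such that \eqref{main} holds for all $g\in L^2([-1,1]^n)$.
\end{corollary}

This applies to $e^{x_1+\dots+x_n}$ and to all smooth functions close to it in $C^n$.

\subsection{Main Idea and Extensions.}
Following a method of Beurling \cite{beur}, we pass to limits of translates. This replaces $\widehat f$ by an exact ellipse $E$, and the main task is to solve $h(G)=h(E)$ for band-limited $G$. Both $E$ and $G$ project radially to motions along the unit circle of $h$. An interpolation formula of Boas shows that the second motion never sweeps out area faster than the first. On the other hand, the unit circle is squeezed between two optimal homothetic ellipses, and an averaging argument shows that whenever the first motion touches one of them, so does the second. On the shortest arc from an inner to an outer contact point, the second motion therefore has no time to lose. This forces $G=TE$ with $T\in\Gamma$. For a Euclidean norm the two ellipses coincide and the constraint disappears.

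It follows that $\widehat g$ is close to $T(\xi)\widehat f(\xi)$ for some piecewise constant isometry $T(\xi)$. Switching between symmetries where the signal is small is the usual source of instability in phase retrieval, see \cite{ccd,gr}. We control it by connecting distant frequencies through the upper half-plane. This step is reminiscent of rigidity estimates for incompatible wells \cite{cm}.

Translation of $f$ is no longer a symmetry of the problem, and our proof uses that the interval is centered at the origin. We do not know the corresponding statement for other intervals, or how $C$ grows as $h$ approaches a Euclidean norm.

\section{Proofs}
\subsection{Notation.}
In \S3.1--\S3.4 the norm $h$ is non-Euclidean. We regard Fourier transforms as maps $\R\to\R^2$ and write $F_0,F,G$ for $\widehat{f_0},\widehat f,\widehat g$. They belong to the space $\cP$ of maps $\R\to\R^2$ of at most polynomial growth whose components extend to entire functions of exponential type at most $1$. The extensions take values in $\C^2$. We let $|\cdot|$ be a $\Gamma$-invariant Euclidean norm on $\R^2$, extended to a Hermitian norm on $\C^2$; this choice only affects constants. We write $m=|\Gamma|$. Two standard facts will be used repeatedly.

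First, if $U\in\cP$ and $|U(\xi)|\leq A|\xi+i|^N$ on $\R$ for some real $N$, then the Phragm\'en--Lindel\"of principle \cite[\S6.2]{boas} gives
\begin{equation}\label{pl}
|U(\overline z)|=|U(z)|\leq A|z+i|^Ne^{\Imn z}\qquad\mbox{for }\Imn z\geq0.
\end{equation}
Hence a sequence in $\cP$ with a common polynomial bound on $\R$ has a subsequence converging locally uniformly to an element of $\cP$.

Second, $h$ is differentiable outside countably many lines through $0$. If $h$ is differentiable at $p$ and $p_j\to p$, then subgradients at $p_j$ converge to $\nabla h(p)$. Thus
\begin{equation}\label{lin}
\frac{h(p_j+t_jv_j)-h(p_j)}{t_j}\to\nabla h(p)\cdot v\qquad\mbox{if }p_j\to p,\ v_j\to v,\ t_j\to0^+.
\end{equation}
If the range of $U\in\cP$ is not contained in a line through $0$, then by analyticity $h$ is differentiable at $U(\xi)$ for all but countably many $\xi$.

An \emph{ellipse} is a map $E(\xi)=u\cos\xi+v\sin\xi$ with linearly independent $u,v\in\R^2$. Put $w(z)=(1+|z|)^{-s}$ and note that $w(x+\xi)\leq(1+|\xi|)^sw(x)$. The hypothesis of the Theorem says that $F_0/w-E_\pm\to0$ at $\pm\infty$ for two ellipses $E_\pm$. In particular $|F_0|\leq Cw$, and if $|x_j|\to\infty$, then a subsequence of $F_0(x_j+\cdot)/w(x_j)$ converges to an ellipse locally uniformly on $\R$.

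\subsection{Two Lemmas on Ellipses.}

\begin{lemma}
Let $E$ be an ellipse and let $G\in\cP$ satisfy $h(G)=h(E)$ on $\R$. Then $G=TE$ for some $T\in\Gamma$.
\end{lemma}

\begin{proof}
After a linear change of coordinates, $E(\xi)=(\cos\xi,\sin\xi)$. The function $N=h(E)$ is positive and $\pi$-periodic, so $G$ is bounded and has no real zeros.

\textit{A contraction.} For $t\notin\pi\Z$ we have Boas' formula \cite[\S11.4]{boas}
$$G(\xi)\cos t+G'(\xi)\sin t=\sum_{k\in\Z}(-1)^k\frac{\sin^2t}{(t+k\pi)^2}\,G(\xi+t+k\pi).$$
It follows by summing the residues of $G(\xi+z)/(z^2\sin(z-t))$ and using \eqref{pl}. The numbers $\sin^2t/(t+k\pi)^2$ add up to $1$. Therefore
$$h\big(G(\xi)\cos t+G'(\xi)\sin t\big)\leq N(\xi+t)=h\big(E(\xi)\cos t+E'(\xi)\sin t\big).$$
Let $M(\xi)$ be the linear map that sends $E(\xi)$ to $G(\xi)$ and $E'(\xi)$ to $G'(\xi)$. We have shown that it maps the unit ball of $h$ into itself. Comparing areas,
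\begin{equation}\label{det}
|\det M(\xi)|\leq1,\qquad\mbox{with equality only if }M(\xi)\in\Gamma.
\end{equation}

\textit{The optimal quadratic form.} Let $d$ be the least number for which some quadratic form $Q$ satisfies
\begin{equation}\label{bm}
Q\leq h^2\leq dQ.
\end{equation}
It exists by compactness, and $d>1$ because $h$ is non-Euclidean. By minimality, for any such $Q$ each of the two inequalities is an equality at some nonzero point.

The form $Q$ is unique. This is known (see \cite[Corollary 2.11]{gk}), and the proof is short. If $Q_1$ and $Q_2$ satisfy \eqref{bm}, then so does their mean. Take nonzero points $p$ and $p'$ at which the mean gives equality on the left and on the right, respectively. They are linearly independent since $d>1$, and both $Q_1$ and $Q_2$ give the same equalities there. Choose a linear functional $\ell$ with $|\ell|\leq h$ and $\ell(p')=h(p')$. The forms $dQ_j-\ell^2$ are nonnegative and vanish at $p'$, so $p'$ lies in their kernels and hence in the kernel of $Q_1-Q_2$. Since $Q_1-Q_2$ also vanishes at $p$, it is zero.

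\textit{Averaging.} The function
$$\varphi(\xi)=\frac12\left(\frac{\sin^2\xi}{\xi^2}+\frac{\cos^2\xi}{(\xi-\pi/2)^2}\right)$$
is strictly positive, has type $2$, and satisfies $\sum_k\varphi(\xi+k\pi)=1$. The product $\varphi\,Q(G)$ is $O(\xi^{-2})$ and has type at most $4$, so its Fourier transform is continuous and vanishes outside $(-4,4)$. Its $\pi$-periodization thus contains only the frequencies $0,\pm2$. In other words,
\begin{equation}\label{avg}
\sum_{k\in\Z}\varphi(\xi+k\pi)\,Q(G(\xi+k\pi))=\widetilde Q(E(\xi))
\end{equation}
for a quadratic form $\widetilde Q$. Every value $Q(G(\xi+k\pi))$ lies between $N(\xi)^2/d$ and $N(\xi)^2$. Hence $\widetilde Q$ satisfies \eqref{bm}, and so $\widetilde Q=Q$.

Write $G(\xi)=\rho(\xi)E(\theta(\xi))$ with smooth $\rho>0$ and $\theta$, and consider the contact sets
$$A=\{\xi:Q(E(\xi))=N(\xi)^2\},\qquad B=\{\xi:dQ(E(\xi))=N(\xi)^2\}.$$
They are nonempty, closed, disjoint and $\pi$-periodic. If $\xi\in A$, the average \eqref{avg} takes its largest possible value, so every term does. The term $k=0$ gives $Q(G(\xi))=h(G(\xi))^2$, that is, $\theta(\xi)\in A$. In the same way $\theta(B)\subset B$.

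\textit{Conclusion.} Let $\sigma(\xi)=\int_0^\xi N(t)^{-2}dt$. Since $\rho\,N(\theta)=N$ and $\det M=\det(G,G')=\rho^2\theta'$, we have
$$(\sigma\circ\theta)'=(\det M)\,\sigma'.$$
Choose $a\in A$ and $b\in B$ for which $|\sigma(b)-\sigma(a)|$ is minimal. Then $a\neq b$ and
$$|\sigma(b)-\sigma(a)|\leq|\sigma(\theta(b))-\sigma(\theta(a))|=\left|\int_a^b(\det M)\,\sigma'\,d\xi\right|.$$
By \eqref{det}, this forces $M(\xi)\in\Gamma$ between $a$ and $b$. As $M$ is continuous and $\Gamma$ is finite, $M$ equals a constant $T$ there. Thus $G=TE$ on an interval, and by analyticity everywhere.
\end{proof}

\begin{lemma}
Let $E$ be an ellipse and let $V\in\cP$ satisfy $\nabla h(E)\cdot V=0$ almost everywhere. Then $V=0$.
\end{lemma}

\begin{proof}
By continuity the equation holds at every $\xi$ for which $h$ is differentiable at $E(\xi)$. Let $\xi_0$ be such a point and put $\ell=\nabla h(E(\xi_0))$. Since $E(\xi+\pi)=-E(\xi)$, the function $\ell\cdot V$ vanishes on $\xi_0+\pi\Z$. By \eqref{pl} and the maximum principle, the entire function $\ell\cdot V(z)/\sin(z-\xi_0)$ has polynomial growth, so it is a polynomial. Using two points $\xi_0$ with linearly independent $\ell$, we find real matrices $A_j$ such that
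$$V(\xi)=\sum_{j=0}^J\xi^jA_jE(\xi).$$
Suppose that $V\neq0$, so that we may take $A_J\neq0$. Replace $\xi$ by $\xi+2\pi k$ in the equation, divide by $(2\pi k)^J$ and let $k\to\infty$. By homogeneity we obtain $\nabla h(p)\cdot A_Jp=0$ for almost every $p\in\R^2$. By Fubini's theorem, for almost every $p$ the locally Lipschitz function $t\mapsto h(e^{tA_J}p)$ has derivative zero almost everywhere. Hence $e^{tA_J}\in\Gamma$ for all $t$, which is impossible since $\Gamma$ is finite.
\end{proof}

\subsection{Passing to Infinity.}
The next lemma shows that a nonzero element of $\cP$ remains visible at infinity, however quickly it decays.

\begin{lemma}
If $0\neq U\in\cP$, there are points $x_j\to+\infty$ such that $U(x_j+\cdot)/|U(x_j)|$ converges locally uniformly to a nonzero $V\in\cP$.
\end{lemma}

\begin{proof}
By \eqref{pl} we may assume that $u(z)=e^{iz}(z+i)^{-N}U(z)$ satisfies $|u|\leq1$ in the closed upper half-plane, for some $N\geq0$. Since $u$ is bounded, holomorphic and not identically zero,
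$$\int_\R\frac{\log|u(\xi)|}{1+\xi^2}\,d\xi>-\infty.$$
Hence there are $R_j\to+\infty$ such that $\lambda_j=1-4\log|u(R_j)|$ is $o(R_j)$. The functions
$$\psi_j(z)=\frac{i\lambda_jR_j}{z-R_j+iR_j},\qquad\Rem\psi_j(\xi)=\frac{\lambda_jR_j^2}{(\xi-R_j)^2+R_j^2},$$
are bounded in the upper half-plane and satisfy $|\psi_j'|\leq\lambda_j/R_j$ there. On $\R$, the function $|ue^{\psi_j}|$ exceeds $e^{3\lambda_j/4}>1$ at $R_j$ and has upper limit at most $1$ at infinity. It therefore attains its maximum at some $x_j$, and $\Rem\psi_j(x_j)\geq3\lambda_j/4$. This gives $|x_j-R_j|\leq R_j/\sqrt3$, so $x_j\to+\infty$. By the maximum principle, $x_j$ also maximizes $|ue^{\psi_j}|$ over the half-plane. Together with $|U(\overline z)|=|U(z)|$, this yields
$$|U(x_j+z)|\leq|U(x_j)|\,(1+|z|/x_j)^N\,e^{\lambda_j|z|/R_j}\,e^{|\Imn z|}\qquad\mbox{for all }z\in\C.$$
By Montel's theorem, a subsequence of $U(x_j+\cdot)/|U(x_j)|$ converges to some $V$ with $|V(0)|=1$ and $|V(z)|\leq e^{|\Imn z|}$.
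\end{proof}

Let $J_k=[k\pi,(k+2)\pi]$ and $w_k=w(k\pi)$. For $F,G\in\cP$ with $|F-F_0|\leq\varepsilon w$, define the local errors
$$r_k=\min_{T\in\Gamma}\max_{J_k}|G-TF|,$$
and let $T_k$ be a minimizer. There is $c>0$ such that, for all sufficiently small $\varepsilon$,
\begin{equation}\label{sep}
T_k\neq T_{k+1}\quad\Longrightarrow\quad r_k+r_{k+1}\geq c\,w_k.
\end{equation}
Indeed, for $T\neq T'$ the maximum of $|(T-T')F_0|/w_k$ over $J_k\cap J_{k+1}$ is bounded below uniformly in $k$. For large $|k|$ this follows from the asymptotics. For each remaining $k$ it holds because $F_0$ is analytic and its range is not contained in a line. The lower bound persists for $F$ if $\varepsilon$ is small.

\begin{lemma}
Lemmas 1 and 2 remain true with $F_0$ in place of $E$.
\end{lemma}

\begin{proof}
Suppose that $0\neq U\in\cP$ and $\nabla h(F_0)\cdot U=0$ almost everywhere. Take $x_j$ and $V$ from Lemma 3. We may assume that $F_0(x_j+\cdot)/w(x_j)$ converges to an ellipse $E$. Since $\nabla h$ is homogeneous of degree $0$, we get $\nabla h(E)\cdot V=0$ almost everywhere, contradicting Lemma 2.

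Now let $G\in\cP$ satisfy $h(G)=h(F_0)$, and define $r_k,T_k$ with $F=F_0$. We have $|G|\leq Cw$. So every sequence $k\to+\infty$ has a subsequence along which $F_0(k\pi+\cdot)/w_k$ tends to an ellipse $E$ and $G(k\pi+\cdot)/w_k$ tends to an element of $\cP$. By Lemma 1 that element is of the form $TE$. Hence $r_k=o(w_k)$, and by \eqref{sep} the $T_k$ are eventually equal to a fixed $T$. Replacing $G$ by $T^{-1}G$, we may assume that $U=G-F_0$ is $o(w)$ at $+\infty$.

If $U\neq0$, take $x_j$, $V$ and $E$ as in the first paragraph and apply \eqref{lin} with
$$p_j=\frac{F_0(x_j+\xi)}{w(x_j)},\qquad v_j=\frac{U(x_j+\xi)}{|U(x_j)|},\qquad t_j=\frac{|U(x_j)|}{w(x_j)}.$$
All the difference quotients vanish. Thus $\nabla h(E)\cdot V=0$ almost everywhere, which again contradicts Lemma 2.
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}
Let $\delta=\|h(G)-h(F)\|_{L^2(\R)}$. Constants may depend on $h$, $s$ and $f_0$, but not on $f$ or $g$. By Plancherel's theorem it suffices to find $T_*\in\Gamma$ with $\|G-T_*F\|_{L^2}\leq C\delta$.\\

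\textit{First Step: the local errors.} We prove that, if $\varepsilon$ is small,
\begin{equation}\label{local}
\sum_{k\in\Z}r_k^2\leq C\delta^2.
\end{equation}
Call $k$ \emph{dominant} if $r_l\leq(1+|l-k|)r_k$ for all $l$. Suppose that $k$ is dominant and $T_l\neq T_k$. Then $T_\nu\neq T_{\nu+1}$ for two consecutive indices between $k$ and $l$, and \eqref{sep} gives
$$w_l\leq C(1+|l-k|)^sw_\nu\leq C(1+|l-k|)^{s+1}r_k.$$
On $J_l$ we have $|G-T_kF|\leq r_l$ if $T_l=T_k$, and $|G-T_kF|\leq r_l+Cw_l$ otherwise. So for dominant $k$,
\begin{equation}\label{growth}
|(G-T_kF)(k\pi+\xi)|\leq C(1+|\xi|)^{s+1}r_k\qquad\mbox{for all }\xi\in\R.
\end{equation}
We claim that there is $K$ such that, if $\varepsilon\leq1/K$, every dominant $k$ satisfies
\begin{equation}\label{dom}
r_k\leq K\,\|h(G)-h(F)\|_{L^2(k\pi-K,\,k\pi+K)}.
\end{equation}
Otherwise, for every large integer $K=j$ there is a counterexample $F_j,G_j,k_j$, with local error $\tau_j>0$ at $k_j$. Applying an isometry to $G_j$, we may assume that the minimizer at $k_j$ is the identity. Put
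$$H_j=\frac{F_j(k_j\pi+\cdot)}{w_{k_j}},\qquad V_j=\frac{(G_j-F_j)(k_j\pi+\cdot)}{\tau_j},\qquad t_j=\frac{\tau_j}{w_{k_j}}.$$
After passing to a subsequence, $t_j\to t\in[0,\infty]$ and $H_j\to H$ locally uniformly on $\R$. Here $H$ is an ellipse or a positive multiple of a translate of $F_0$. By \eqref{growth} we may also assume that $V_j\to V\in\cP$ locally uniformly, and $\max_{J_0}|V|=1$. Since \eqref{dom} fails, along a further subsequence
$$\frac{h(H_j+t_jV_j)-h(H_j)}{t_j}\to0\qquad\mbox{almost everywhere.}$$
Each value of $t$ leads to a contradiction.
\begin{itemize}
\item If $t=\infty$, then $h(V)=0$, so $V=0$.
\item If $t=0$, then $\nabla h(H)\cdot V=0$ almost everywhere by \eqref{lin}. So $V=0$ by Lemma 2 or Lemma 4.
\item If $0<t<\infty$, then $h(H+tV)=h(H)$. So $H+tV=TH$ for some $T\in\Gamma$, by Lemma 1 or Lemma 4. But the definition of $\tau_j$ as a minimum gives $\max_{J_0}|H_j+t_jV_j-TH_j|\geq t_j$, and in the limit $0\geq t$.
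\end{itemize}
This proves \eqref{dom}.

The sequence $(r_k)$ is bounded. For each $l$ we can therefore choose $k$ maximizing $r_k/(1+|k-l|)$. Then $r_l\leq r_k/(1+|k-l|)$, and $k$ is dominant because $1+|\nu-l|\leq(1+|\nu-k|)(1+|k-l|)$ for all $\nu$. Consequently
$$\sum_lr_l^2\leq\sum_{k\ \mathrm{dominant}}r_k^2\sum_l\frac1{(1+|k-l|)^2}\leq C\delta^2,$$
which is \eqref{local}.\\

\textit{Second Step: the upper half-plane.} For $k\pi\leq\xi<(k+1)\pi$ put $r(\xi)=r_k$ and $T(\xi)=T_k$. Then $\|r\|_{L^2}\leq C\delta$. For $U\in\cP$ define the $\C^2$-valued function
$$\Lambda U(z)=e^{iz}\big(U(z)+iU(z+\pi/2)\big).$$
The operator $\Lambda$ commutes with $\Gamma$ and maps the ellipse $u\cos\xi+v\sin\xi$ to the constant $u+iv$. By \eqref{pl}, in the closed upper half-plane $\Lambda G$ is bounded, $|\Lambda F_0|\leq Cw$ and $|\Lambda(F-F_0)|\leq C\varepsilon w$. On the real line,
\begin{equation}\label{bdry}
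|\Lambda G(\xi)-T(\xi)\Lambda F(\xi)|\leq2r(\xi).
\end{equation}

The bounded holomorphic function $(z+i)^s\Lambda F_0(z)$ has a limit along each half of the real axis. The limit at $+\infty$ is $u+iv$, where $u,v$ is the basis defining $E_+$. By Lindel\"of's theorem \cite[\S5.64]{tit}, the two limits agree and the convergence is uniform as $|z|\to\infty$ in the half-plane. The vectors $T(u+iv)$, $T\in\Gamma$, are distinct. So there are $R\geq1$ and $c_0>0$ such that, for small $\varepsilon$,
\begin{equation}\label{wells}
|(T-T')\Lambda F(z)|\geq3c_0w(z)\qquad\mbox{if }T\neq T',\ \Imn z\geq0,\ |z|\geq R.
\end{equation}
Consider the closed set
$$Z=\Big\{z:\ \Imn z\geq0,\ |z|\geq R,\ \min_{T\in\Gamma}|\Lambda G(z)-T\Lambda F(z)|\leq c_0w(z)\Big\}.$$
By \eqref{wells}, at each point of $Z$ exactly one $T$ satisfies $|\Lambda G-T\Lambda F|\leq c_0w$. This $T$ is constant on connected subsets of $Z$.

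To see that $Z$ is large, we use the geometric mean
$$\Pi(z)=\prod_{T\in\Gamma}|\Lambda G(z)-T\Lambda F(z)|^{1/m}.$$
By \eqref{bdry} and Young's inequality, for every $\eta>0$ we have
$$\Pi\leq(2r)^{1/m}(2r+Cw)^{1-1/m}\leq\eta w+C_\eta r\qquad\mbox{on }\R.$$
Let $p=1/(2s)<1$ and let $P$ denote the Poisson integral. Since $\log\Pi$ is subharmonic (or identically $-\infty$), the bounded continuous function $\Pi^p$ is subharmonic. Hence $\Pi^p\leq\eta^pP[w^p]+C_\eta^pP[r^p]$. Jensen's inequality gives $P[r^p]\leq P[r]^p$. Moreover $P[w^p]\leq Cw^p$, because $w^p=(1+|z|)^{-1/2}$ is comparable to the bounded harmonic function $\Rem(1-iz)^{-1/2}$. Therefore
$$\min_{T\in\Gamma}|\Lambda G-T\Lambda F|\leq\Pi\leq C\eta w+C_\eta'P[r]$$
in the open half-plane, with $C$ independent of $\eta$. Fixing $\eta$ with $C\eta\leq c_0/2$, we find $c_1>0$ such that
\begin{equation}\label{inZ}
\Imn z>0,\quad|z|\geq R,\quad P[r](z)\leq c_1w(z)\qquad\Longrightarrow\qquad z\in Z.
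\end{equation}

\textit{Conclusion.} If $\delta=0$, then $r_0=0$ and $G=T_0F$ by analyticity. If $\delta$ exceeds a fixed positive number, the Theorem follows from $\|G-F\|_{L^2}\leq C+C\delta$. So let $\delta>0$ be small.

The Cauchy--Schwarz inequality gives $P[r](z)\leq C\delta(\Imn z)^{-1/2}$. Define $X$ by $\delta X^{s-1/2}=c_2$, where $c_2$ is a small constant; then $X>R$ for small $\delta$. By \eqref{inZ}, the connected set
$$\Sigma=\{z:\Imn z\geq|\Rem z|,\ R\leq|z|\leq2X\}$$
lies in $Z$. Let $T_*$ be the isometry belonging to it.

Let $r^*$ be the Hardy--Littlewood maximal function of $r$, and put $c_3=\min\{2^{-s}c_1,c_0/2\}$. Consider a real $\xi$ with $R\leq|\xi|\leq X$ and $r(\xi)\leq r^*(\xi)\leq c_3w(\xi)$. Since $P[r](\xi+iy)\leq r^*(\xi)$, the vertical segment from $\xi$ to $\xi+i|\xi|\in\Sigma$ lies in the closed set $Z$. So the isometry belonging to $\xi$ is $T_*$. By \eqref{bdry} it is also $T(\xi)$.

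Let $S=\{\xi:T(\xi)\neq T_*\}$. As $r\leq r^*$ almost everywhere, almost every $\xi\in S$ with $R\leq|\xi|\leq X$ must satisfy $r^*(\xi)>c_3w(\xi)$. The maximal theorem gives
\begin{equation}\label{bad}
\int_{S\setminus[-R,R]}w^2\,d\xi\leq c_3^{-2}\|r^*\|_{L^2}^2+\int_{|\xi|>X}w^2\,d\xi\leq C\delta^2+CX^{1-2s}\leq C\delta^2.
\end{equation}
For small $\delta$, \eqref{sep} and \eqref{local} show that $T(\xi)$ is constant on $[-R,R+1]$, and \eqref{bad} shows that this constant is $T_*$. Thus $S$ does not meet $[-R,R]$. Finally, $|G-T_*F|\leq r+Cw1_S$ on $\R$, and so $\|G-T_*F\|_{L^2}\leq C\delta$.
\end{proof}

\subsection{Proof of Corollary 2}
\begin{proof}
Let $\mathcal F_k$ be the set of $f\in L^2(-1,1)$ for which some $g\in L^2(-1,1)$ satisfies $h(\widehat g)=h(\widehat f)$ and $\min_T\|g-f_T\|_{L^2}\geq1/k$. Suppose that $f_j\in\mathcal F_k$ converge to $f$, and let $g_j$ be corresponding functions. Then $|\widehat{g_j}|\leq C|\widehat{f_j}|$, so a subsequence of $g_j$ converges weakly to some $g$. The transforms converge pointwise, and then in $L^2$ by the generalized dominated convergence theorem. Hence $f\in\mathcal F_k$, and $\mathcal F_k$ is closed. The set in question is the complement of $\bigcup_k\mathcal F_k$. It is dense by Corollary 1.
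\end{proof}

\subsection{Proof of Corollary 3}
\begin{proof}
Put $F=\widehat f$, $G=\widehat g$, $\delta=\|h(G)-h(F)\|_{L^2(\R^n)}$ and $W(\xi)=\prod_j(1+|\xi_j|)^{-1}$. Integration by parts gives $|F|\leq CW$. Writing $x',\xi'$ for the variables other than $x_j,\xi_j$, it also shows that the functions
$$x_j\mapsto\prod_{k\neq j}(1+|\xi_k|)\int_{[-1,1]^{n-1}}f(x)e^{-ix'\cdot\xi'}dx'$$
are bounded in $C^2[-1,1]$, uniformly in $j$ and $\xi'$. Their closure $\mathcal K$ in $C^1[-1,1]$ is compact. Every $\phi\in\mathcal K$ satisfies $|\widehat\phi(t)|\geq c/(1+|t|)$, so $|\phi(1)|\neq|\phi(-1)|$ by \eqref{parts}. Thus Corollary 1 holds on $\mathcal K$ with a single constant. We apply it on all lines parallel to the $j$-th axis and integrate. This gives measurable maps $T_j:\R^n\to\Gamma$, independent of $\xi_j$, with $\|G-T_jF\|_{L^2}\leq C\delta$.

Let $\mu$ be the product probability measure proportional to $W^2d\xi$, and let $m=|\Gamma|$. For $\phi\in\mathcal K$ and $T\neq T'$, the function $(1+|t|)(T-T')\widehat\phi(t)$ is nonzero almost everywhere, and it depends continuously on $\phi$ in the uniform norm. By compactness there is $c'>0$ such that, on every line parallel to the first axis, the event $|(T-T')F|<c'W$ has conditional probability at most $1/(2m)$.

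We construct maps $S_j:\R^n\to\Gamma$, independent of $\xi_1,\dots,\xi_j$, with $\|G-S_jF\|_{L^2}\leq C\delta$. Let $S_1=T_1$. For $j\geq2$ and fixed $\xi_{j+1},\dots,\xi_n$, let $S_j$ be a most likely value of $T_j$, with ties broken by a fixed ordering of $\Gamma$. Whenever $\xi_j,\dots,\xi_n$ are such that $S_{j-1}\neq S_j$, we have both $T_j=S_j$ and $|(S_{j-1}-S_j)F|\geq c'W$ with conditional probability at least $1/(2m)$. Hence
$$\mu(S_{j-1}\neq S_j)\leq C\|(S_{j-1}-T_j)F\|_{L^2}^2\leq C\delta^2.$$
Since $|F|\leq CW$, this gives $\|G-S_jF\|_{L^2}\leq C\delta$. The map $S_n$ is constant.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
(1) Write $h(z)=|Lz|$ with $L$ real-linear and invertible. The complex-valued function $\Phi=L\widehat f$ is the Fourier transform of a function in $L^2(-1,1)$. It has finitely many real zeros by \eqref{parts}. It has infinitely many zeros by Hadamard's theorem, since a nonzero polynomial times an exponential is not in $L^2(\R)$. Flipping one non-real zero at a time gives infinitely many pairwise non-proportional transforms with modulus $|\Phi|$. An orbit of $O(2)$ consists of multiples of one function and of its conjugate, so it contains at most two of them. It remains to apply $L^{-1}$.

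For (2) and (3), let $F=\widehat f$ and $0\neq U\in L^2(\R;\R^2)$. Since $\Gamma$ is finite, $\min_T\|F+tU-TF\|_{L^2}=t\|U\|_{L^2}$ for small $t>0$. By dominated convergence,
$$t^{-1}\|h(F+tU)-h(F)\|_{L^2}\to\|\nabla h(F)\cdot U\|_{L^2}\qquad\mbox{as }t\to0^+.$$
So \eqref{main} would imply $\|U\|_{L^2}\leq C\|\nabla h(F)\cdot U\|_{L^2}$ for all $U$ of the permitted exponential type.

(2) By \eqref{parts}, $\xi F(\xi)=u\cos(\xi-\xi_0)+o(1)$ for some $\xi_0$ and some $u\neq0$. Choose $v\neq0$ with $\nabla h(u)\cdot v=0$ and let $U_k(\xi)=v\sin\xi/(\xi-2\pi k)$. These functions have type $1$ and equal norms. By dominated convergence after translating by $2\pi k$, we have $\|\nabla h(F)\cdot U_k\|_{L^2}\to0$ as $k\to\infty$.

(3) If $F=(A,B)$, then $U=(-B^3,A^3)$ is a nonzero $L^2$ function of type at most $3$, and $\nabla h(F)\cdot U=0$ almost everywhere.

(4) Euler's parametric solution of $x^4+y^4=u^4+v^4$, see \cite[\S13.7]{hw}, states that
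\begin{align*}
\Psi(a,b)={}&(a^7+a^5b^2-2a^3b^4+3a^2b^5+ab^6)\\
&+i\,(a^6b-3a^5b^2-2a^4b^3+a^2b^5+b^7)
\end{align*}
satisfies $h(\Psi(a,b))=h(\Psi(a,-b))$ for real $a,b$. Define $f$ by
$$\widehat f(\xi)=\frac{\sin(\xi/8)}{\xi}\,\Psi\left(\cos\frac\xi8,\sin\frac\xi8\right).$$
This is a step function on $[-1,1]$ with eight steps of equal length. Up to a common nonzero factor, its values on the two outer steps are $\Psi(1,i)=-6+6i$ and $\Psi(1,-i)=0$. The function $g(x)=f(-x)$ satisfies $h(\widehat g)=h(\widehat f)$. It is not of the form $f_T$, because $\Psi(1,2)=133+134i$ while $\Psi(1,-2)=-59-158i$.
\end{proof}

\end{document}
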